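# ON THE DISTANCE BETWEEN WORST-CASE AND ATTAINABLE CONVERGENCE CURVES OF MR AND CG FOR TRIDIAGONAL TOEPLITZ MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liesen and Tichý determined the initial vectors for which the minimal residual (MR) and conjugate gradient (CG) methods are slowest in the next-to-last step for $A=\operatorname{tridiag}(-1,2(1+\delta),-1)$. We ask how slow one initial vector can be in all steps together. For every positive definite $A$ of this form we prove a sharp bound on a weighted sum of the squared convergence quantities of all steps, and we find the extremal vectors and their convergence curve. For $\delta\ge0$ we deduce that the smallest factor $\Gamma$ within which a single convergence curve can follow the worst-case bound satisfies
$$\Gamma^2=\frac{4\mathcal H^2}{\pi^2}\log\kappa(A)+O(1),$$
uniformly in $\delta$ and the matrix order. Here $\mathcal H=0.5409\ldots$ is the Hörmander–Bernhardsson constant. Again for $\delta\geq0$, we characterize up to absolute constants the fractions of the worst case that one vector can reach simultaneously. In particular, the number of vectors needed to reproduce the worst-case bound within a constant factor is of order $1+\log\kappa(A)$.

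**Key words.** conjugate gradient method, minimal residual method, worst-case convergence, tridiagonal Toeplitz matrices, discrete Legendre polynomials, Poisson equation

**AMS subject classifications.** 65F10, 15B05, 33C45, 41A44

## 1. Introduction

Consider a linear system $Ax=b$ whose matrix $A\in\mathbb R^{n\times n}$, $n\ge2$, is symmetric positive definite with distinct eigenvalues $\lambda_1<\dots<\lambda_n$. Let $\pi_i$ be the set of real polynomials $p$ with $\deg p\le i$ and $p(0)=1$. In exact arithmetic, the MR residuals and the CG errors satisfy
$$\|r_i\|=\min_{p\in\pi_i}\|p(A)r_0\|,\qquad \|e_i\|_A=\min_{p\in\pi_i}\|p(A)e_0\|_A .$$
The two methods share the worst-case value [5]
$$W_i\equiv\min_{p\in\pi_i}\max_k|p(\lambda_k)|=\max_{r_0\ne0}\frac{\|r_i\|}{\|r_0\|}=\max_{e_0\ne0}\frac{\|e_i\|_A}{\|e_0\|_A}. \tag{1.1}$$

The maximizing vector depends on $i$, so $W_0,\dots,W_{n-1}$ need not be the convergence curve of any run of MR or CG. We measure its distance from $J$ actual curves by
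$$\Gamma_J(A)\equiv\inf_{r_0^{(1)},\dots,r_0^{(J)}\ne0}\ \max_{0\le i<n}\ \frac{W_i}{\max_{l}\|r_i^{(l)}\|/\|r_0^{(l)}\|}. \tag{1.2}$$

Liesen and Tichý [10] studied the matrices
$$A=\operatorname{tridiag}(-1,2(1+\delta),-1) \tag{1.3}$$
with $\delta\ge0$, which represent one-dimensional reaction-diffusion problems. They found the vectors that attain $W_{n-1}$. For the Poisson case $\delta=0$ they bounded every $W_i$ from below by the maximum of three explicit convergence curves [10, (4.6)], two of which come from Naiman, Babuška and Elman [11]. In an experiment with $n=120$ this bound was close to $W_i$. The numbers (1.2) say how good any bound of this kind can be.

The closest later work that we know is due to Li. In [7] he obtained bounds for tridiagonal Toeplitz systems, and exact expressions for special right-hand sides. In [8] he showed that, in Meinardus' example, one CG curve stays within a factor $\sqrt2$ of the Chebyshev bound in all steps $i<n$. Hence $\Gamma_1\le\sqrt2$ in that example, whatever the condition number. Its eigenvalues are the translated extreme points of a Chebyshev polynomial, and the spectrum of (1.3) is such a set with the two endpoints removed. We will see that without these two points no bound of this kind survives. Asymptotic results for particular right-hand sides are given by Beckermann and Kuijlaars [1]. Chen and Soodhalter [3] study structural restrictions on GMRES curves for nonsymmetric tridiagonal Toeplitz matrices.

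Our starting point is an inequality that couples the iteration steps. For every positive definite matrix (1.3) there are explicit $\alpha_i>0$ such that
$$\sum_{i=0}^{n-1}\alpha_i\|r_i\|^2\le\|r_0\|^2\quad\text{for all } r_0,$$
with equality for an explicit vector (Theorem 3.2). For $\delta\ge0$, inserting the worst-case values $W_i\|r_0\|$ on the left would violate this inequality by a factor that grows like $\log\kappa(A)$, where $\kappa(A)=\lambda_n/\lambda_1$. Together with a matching construction, this gives (Theorem 3.7)
$$\Gamma_1(A)^2=\frac{4\mathcal H^2}{\pi^2}\log\kappa(A)+O(1)\qquad(\delta\ge0). \tag{1.4}$$
Here $\mathcal H=0.54092882\ldots$ is the least constant such that $|f(0)|\le\mathcal H\|f\|_{L^1(\mathbb R)}$ for all integrable entire functions $f$ of exponential type at most $\pi$; see [2, 6].

Section 2 collects formulas for general matrices. Section 3 contains the main results, and Section 4 specializes them to the Poisson equation. Conclusions follow in Section 5. The Appendix contains auxiliary identities and a known inequality for trigonometric polynomials.

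## 2. Formulas for an arbitrary MR and CG iteration step

**2.1. Initial vectors as weights.** Let $A=Q\operatorname{diag}(\lambda_k)Q^T$ with $Q$ orthogonal, and write $r_0=Q[\varrho_1,\dots,\varrho_n]^T$ and $e_0=Q[\xi_1,\dots,\xi_n]^T$. For a vector $w$ of nonnegative weights put
$$E_i(w)\equiv\min_{p\in\pi_i}\sum_{k=1}^n w_k\,p(\lambda_k)^2 .$$
Then $E_i(w)=\|r_i\|^2$ for MR if $w_k=\varrho_k^2$, and $E_i(w)=\|e_i\|_A^2$ for CG if $w_k=\lambda_k\xi_k^2$. Results about $E_i$ therefore apply to both methods, and (1.2) has the same value for both.

The quantity $E_i(w)$ is nonincreasing in $i$ and positively homogeneous in $w$. As a minimum of linear functions of $w$, it satisfies
$$E_i(w+w')\ge E_i(w)+E_i(w'),\quad\text{with equality for } i=0. \tag{2.1}$$

**2.2. Dual formulas.** As in [9, 10], let
$$L_k\equiv\prod_{l\ne k}\frac{\lambda_l}{|\lambda_l-\lambda_k|}.$$
We often index a step $i$ by the number $m=n-i$ of remaining steps. The next lemma is a form of the standard duality for discrete approximation problems.

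LEMMA 2.1. *Let $1\le m\le n$, and let $q$ range over the nonzero real polynomials of degree less than $m$. Then*
$$W_{n-m}=\max_q\frac{|q(0)|}{\sum_kL_k|q(\lambda_k)|}. \tag{2.2}$$
*If all $w_k$ are positive, then for every such $q$,*
$$E_{n-m}(w)\ge\frac{q(0)^2}{\sum_kL_k^2\,q(\lambda_k)^2/w_k}. \tag{2.3}$$

*Proof.* For $p\in\pi_{n-m}$ the product $pq$ has degree less than $n$. Lagrange interpolation gives $|q(0)|\le\sum_kL_k|p(\lambda_k)q(\lambda_k)|$. This implies "$\ge$" in (2.2) and, by Cauchy's inequality, (2.3).

By [5, 9] (see also [10, (1.6)]), there is a set $S$ of $n-m+1$ indices with
$$W_{n-m}^{-1}=\sum_{k\in S}\ \prod_{l\in S\setminus\{k\}}\frac{\lambda_l}{|\lambda_l-\lambda_k|}.$$
Thus $q(\lambda)=\prod_{l\notin S}(1-\lambda/\lambda_l)$ gives equality in (2.2). □

## 3. Tridiagonal Toeplitz matrices

From now on $A$ is given by (1.3). We write
$$z=1+\delta,\qquad N=n+1,\qquad h=1/N,\qquad \theta_k=k\pi h,\qquad \omega_k=\cos\theta_k,$$
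$$s_j=\sin(j\pi h/2),\qquad c_j=\cos(j\pi h/2),\qquad t_j=\tan(j\pi h/2).$$
The eigenvalues are $\lambda_k=2(z-\omega_k)$, so $A$ is positive definite exactly when $z>\omega_1$. Every nondiagonal symmetric positive definite tridiagonal Toeplitz matrix is orthogonally similar to a positive multiple of such an $A$. The Chebyshev polynomials of the first and second kind are denoted by $T_j$ and $U_j$.

**3.1. Connection with discrete Legendre polynomials.** On the real polynomials of degree less than $n$, consider the inner product
$$\langle f,g\rangle=\sum_{k=1}^n\sin\theta_k\,f(\omega_k)g(\omega_k).$$
Its orthogonal polynomials are Wilson's discrete analogues of the Legendre polynomials [13]. Spiridonov and Zhedanov [12] showed that the monic ones satisfy
$$x\hat P_i=\hat P_{i+1}+\beta_i\hat P_{i-1},\qquad \beta_i=\frac{s_i^2\,c_{i-1}c_{i+1}}{s_{2i-1}s_{2i+1}},\qquad 1\le i\le n-1,$$
with $\hat P_0=1$ and $\hat P_1=x$. As for any inner product on $n$ nodes, the recurrence ends with $\hat P_n=\prod_k(x-\omega_k)$.

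By (A.1), $\beta_i=t_i^2/((t_{i-1}+t_i)(t_i+t_{i+1}))$. Hence the polynomials defined by $P_0=1$ and
$$(t_i+t_{i+1})\,xP_i(x)=t_{i+1}P_{i+1}(x)+t_iP_{i-1}(x),\qquad 0\le i\le n-1, \tag{3.1}$$
are multiples of the $\hat P_i$ (note that $t_0=0$). They satisfy $P_i(1)=1$, and so $P_n=hU_n$.

Evaluating $\langle xP_i,P_{i-1}\rangle=\langle P_i,xP_{i-1}\rangle$ by (3.1) shows that $(t_i+t_{i+1})\langle P_i,P_i\rangle$ does not depend on $i$. Since $\langle1,1\rangle=1/t_1$ by (A.2),
$$\langle P_i,P_i\rangle=\frac1{t_i+t_{i+1}},\qquad 0\le i\le n-1. \tag{3.2}$$

Our results rest on the following identity.

LEMMA 3.1. *For $k=1,\dots,n$,*
$$\sum_{i=0}^{n-1}(t_{i+1}^2-t_i^2)\,P_i(\omega_k)^2=1. \tag{3.3}$$

*Proof.* We compute the diagonal of the inverse of a difference operator in two ways. Let $a=\pi h/2$ and define
$$(Sf)(\cos\theta)=\frac{f(\cos(\theta+a))+f(\cos(\theta-a))}{2},$$
$$(Bf)(\cos\theta)=\frac{\sin(\theta+a)f(\cos(\theta+a))+\sin(\theta-a)f(\cos(\theta-a))}{2\sin\theta}.$$
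Then $ST_j=c_jT_j$ and $BU_j=c_{j+1}U_j$. So $D=SB$ preserves the degree of a polynomial of degree $j<n$, and multiplies its leading coefficient by $c_jc_{j+1}>0$.

Given $f$ and $g$, put $v_j=\sin\theta_j\,f(\omega_j)$ and $\tilde v_j=\sin\theta_j\,g(\omega_j)$ for $0\le j\le N$. These numbers vanish for $j=0$ and $j=N$. For $0\le j\le n$ we have $(Bf)(\cos(\theta_j+a))=(v_j+v_{j+1})/(2s_{2j+1})$, and therefore
$$\langle Df,g\rangle=\frac14\sum_{j=0}^n\frac{(v_j+v_{j+1})(\tilde v_j+\tilde v_{j+1})}{s_{2j+1}}. \tag{3.4}$$
Thus $D$ is self-adjoint. Since it also preserves degrees, $DP_i=c_ic_{i+1}P_i$ for $i<n$.

Let $G_k$ be the maximum of $f(\omega_k)^2/\langle Df,f\rangle$ over the nonzero $f$ of degree less than $n$. Expanding $f$ in the $P_i$, and using Cauchy's inequality, (3.2) and (A.1), we get
$$G_k=\sum_{i=0}^{n-1}\frac{(t_i+t_{i+1})P_i(\omega_k)^2}{c_ic_{i+1}}=\frac1{s_1}\sum_{i=0}^{n-1}(t_{i+1}^2-t_i^2)P_i(\omega_k)^2 .$$

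On the other hand, with $y_j=(-1)^jv_j$, formula (3.4) reads
$$4\langle Df,f\rangle=\sum_{j=0}^n\frac{(y_{j+1}-y_j)^2}{s_{2j+1}},\qquad y_0=y_N=0.$$
By (A.2), the numbers $s_{2j+1}$ sum to $s_k^2/s_1$ over $0\le j<k$, and to $c_k^2/s_1$ over $k\le j\le n$. Cauchy's inequality on each of these two ranges gives
$$\langle Df,f\rangle\ge\frac{y_k^2}4\left(\frac{s_1}{s_k^2}+\frac{s_1}{c_k^2}\right)=\frac{s_1y_k^2}{\sin^2\theta_k}=s_1f(\omega_k)^2 .$$
Equality holds if $y_{j+1}-y_j$ is proportional to $s_{2j+1}$ on each range. This can be arranged with $y_k=1$, because $y_1,\dots,y_n$ can be prescribed freely. Hence $G_k=1/s_1$, which proves (3.3). □

**3.2. A sharp inequality for all steps, and its extremal data.** The zeros of $P_i$ lie in $[\omega_n,\omega_1]$. For $z>\omega_1$ we therefore have $P_i(z)>0$ and
$$\alpha_i\equiv(t_{i+1}^2-t_i^2)\,P_i(z)^2>0,\qquad 0\le i\le n-1.$$

THEOREM 3.2. *Suppose that the matrix (1.3) is positive definite. Then for all nonnegative weights $w$,*
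$$\sum_{i=0}^{n-1}\alpha_iE_i(w)\le E_0(w). \tag{3.5}$$
*Equality holds if and only if $w$ is a multiple of the vector $w^*$ with entries*
$$w_k^*=\frac{\sin\theta_k}{z-\omega_k}.$$
*The convergence curve for these weights is*
$$E_i(w^*)=\sum_{j=i+1}^n\frac1{t_jP_{j-1}(z)P_j(z)},\qquad 0\le i\le n. \tag{3.6}$$

*Proof.* The polynomial $p_i(\lambda)=P_i(z-\lambda/2)/P_i(z)$ belongs to $\pi_i$. Hence
$$\alpha_iE_i(w)\le(t_{i+1}^2-t_i^2)\sum_kw_kP_i(\omega_k)^2 .$$
Summing over $i$ and applying (3.3) gives (3.5).

Equality holds exactly when every $p_i$ is a minimizer, that is, when
$$\sum_kw_k\lambda_kP_i(\omega_k)g(\omega_k)=0\qquad\text{for }\deg g<i,\quad 1\le i\le n-1. \tag{3.7}$$
This is true for $w^*$, since $w_k^*\lambda_k=2\sin\theta_k$. Conversely, (3.7) with $g=1$ says that the function $\omega_k\mapsto w_k\lambda_k/\sin\theta_k$ is orthogonal to $P_1,\dots,P_{n-1}$. It is then constant.

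To prove (3.6), let $F_i=\sum_kw_k^*P_i(\omega_k)$. Since $p_i-1$ is divisible by $\lambda$, (3.7) yields
$$E_i(w^*)=\sum_kw_k^*p_i(\lambda_k)=F_i/P_i(z).$$
This also holds for $i=n$, where both sides vanish. The Christoffel–Darboux formula for (3.1) is
$$t_j\big[P_j(z)P_{j-1}(x)-P_{j-1}(z)P_j(x)\big]=(z-x)\sum_{l=0}^{j-1}(t_l+t_{l+1})P_l(z)P_l(x).$$
Set $x=\omega_k$, multiply by $w_k^*$, and sum over $k$. On the right only $l=0$ contributes, and we obtain $t_j[P_j(z)F_{j-1}-P_{j-1}(z)F_j]=1$. Thus
$$E_{j-1}(w^*)-E_j(w^*)=\frac1{t_jP_{j-1}(z)P_j(z)},$$
and (3.6) follows. □

For CG with $x_0=0$, the extremal right-hand sides are the multiples of
$$b=Q\,\big[\pm\sqrt{\sin\theta_1},\dots,\pm\sqrt{\sin\theta_n}\,\big]^T .$$
Like the next-to-last worst-case right-hand sides for CG in [10], they do not depend on $\delta$.

**3.3. Worst-case convergence quantities.** *For the rest of Section 3 we assume $\delta\ge0$.* The letter $C$ denotes positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are absolute as well.

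Write $z=\cosh\eta$ with $\eta\ge0$, and put
$$M=\min\{n,\lceil1/\eta\rceil\},\qquad \Delta=U_n(z)=\det A,\qquad \varepsilon_m=\frac1m+\frac mM,$$
where $M=n$ if $\eta=0$. If $1\le m<M$, then
$$m\eta<1,\qquad \eta\le2/M,\qquad h<1/M. \tag{3.8}$$

We have $\kappa(A)=1+\omega_1/(\sinh^2(\eta/2)+s_1^2)$ with $1/2\le\omega_1<1$. For $\eta<1$ the denominator is of exact order $M^{-2}$. For $\eta\ge1$ we have $M=1$ and $\kappa(A)<5$. In both cases
$$\log\kappa(A)=2\log M+O(1). \tag{3.9}$$
We also use the formula [10, (3.11)]
$$L_k=2h\Delta\,\frac{\sin^2\theta_k}{\lambda_k}. \tag{3.10}$$

LEMMA 3.3. *For $1\le m<M$,*
$$\frac m{2\Delta}\le W_{n-m}\le\frac{2e\,m}\Delta \tag{3.11}$$
*and*
$$W_{n-m}=\frac{\mathcal H m}\Delta\,\big(1+O(\varepsilon_m)\big). \tag{3.12}$$

*Proof.* For the lower bound in (3.11), define $q$ by the Fejér kernel,
$$q(2z-2\cos\theta)=\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)\cos l\theta\ \ge0 .$$
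Then $q(0)=\sum_{|l|<m}(1-|l|/m)\cosh l\eta\ge m$. The kernel is even, and its values at the $2N$ points $\theta_{-n},\dots,\theta_N$ sum to $2N$. Hence $\sum_{k=1}^nq(\lambda_k)\le N$. Since $\sin^2\theta_k\le\lambda_k$, we have $L_k\le2h\Delta$, and (2.2) gives the bound.

For the upper bound take $p(\lambda)=U_{n-m}(z-\lambda/2)/U_{n-m}(z)$. From $|\sin((N-m)\theta_k)|=|\sin m\theta_k|$ we get
$$|U_{n-m}(\omega_k)|\le\min\{m,N-m\}\le\frac{2m(N-m)}N .$$
Since $e^{-y}\sinh(y)/y$ is decreasing,
$$\frac{U_{n-m}(z)}{\Delta}=\frac{\sinh((N-m)\eta)}{\sinh N\eta}\ge e^{-m\eta}\,\frac{N-m}N,$$
where the case $\eta=0$ is understood as a limit. With (3.8) this proves (3.11).

If $m/M>1/20$, then (3.12) follows from (3.11). So let $m/M\le1/20$. To each $q$ in (2.2) assign
$$g(x)=\tfrac12(1+x)\,q(2z-2x)=\sum_{l=0}^mg_lT_l(x),\qquad \|g\|_1\equiv\int_{-\pi}^\pi|g(\cos\theta)|\,d\theta .$$
Then $g$ ranges over the nonzero polynomials of degree at most $m$ with $g(-1)=0$. Since $|g_l|\le\|g\|_1/\pi$, we have
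$$\max_{[-1,1]}|g|\le\sum_l|g_l|\le m\|g\|_1 .$$
Using (3.8), the numerator in (2.2) is determined by
$$q(0)=\frac2{1+z}\sum_lg_l\cosh l\eta=g(1)+O(m^2/M)\,\|g\|_1. \tag{3.13}$$
By (3.10), the denominator is
$$\sum_kL_k|q(\lambda_k)|=\frac\Delta\pi\cdot2\pi h\sum_{k=1}^n\Big(1-\frac{\delta}{z-\omega_k}\Big)|g(\omega_k)| .$$

Because $g(\omega_N)=0$, the expression $2\pi h\sum_{k=1}^n|g(\omega_k)|$ is a Riemann sum for $\|g\|_1$ with step $\pi h$. Its error is at most $\pi h$ times the variation of $g(\cos\theta)$ over a period. By Bernstein's inequality in $L^1$, the error is thus at most $\pi hm\|g\|_1$. Moreover, by monotonicity of the integrand and (A.3),
$$2\pi h\sum_{k=1}^n\frac{\delta}{z-\omega_k}\le2\int_0^\pi\frac{\delta\,d\theta}{z-\cos\theta}=2\pi\tanh(\eta/2)\le\pi\eta .$$
Consequently,
$$\sum_kL_k|q(\lambda_k)|=\frac\Delta\pi\|g\|_1(1+\sigma),\qquad|\sigma|\le\pi m(h+\eta)\le\frac{3\pi m}M<\frac12. \tag{3.14}$$

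Inserting (3.13) and (3.14) into (2.2) gives
$$W_{n-m}=\frac\pi\Delta\left(\max_g\frac{|g(1)|}{\|g\|_1}+O(m^2/M)\right).$$
Let $K_m$ be the same maximum without the constraint $g(-1)=0$. Multiplication by $(1+x)/2$ preserves the value at $1$ and does not increase $\|\cdot\|_1$. So the constrained maximum lies between $K_{m-1}$ and $K_m$. By (A.5) it equals $\mathcal Hm/\pi+O(1)$, and (3.12) follows. □

The remaining steps are all covered by one vector. Its weights $w_k^u=1/\lambda_k$ belong to CG with the unbiased initial residual of [10].

LEMMA 3.4. *For $M\le m\le n$ we have $E_{n-m}(w^u)\ge\frac1{24}W_{n-m}^2E_0(w^u)$.*

*Proof.* The case $m=n$ is trivial. Otherwise $M<n$, so that $\eta>0$ and $m\eta\ge1$. Put $i=n-m$. Comparison with the integral (A.3) gives $E_0(w^u)\le1/(2h\sinh\eta)$.

Define $q$ by $q(2z-2x)=\sum_{j<m}U_j(z)U_j(x)$. The orthogonality of the discrete sine vectors gives $2h\sum_k\sin^2\theta_k\,q(\lambda_k)^2=q(0)$. Also
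$$\lambda_k=e^\eta\big((\omega_k-e^{-\eta})^2+\sin^2\theta_k\big)\ge e^\eta\sin^2\theta_k .$$
Hence (3.10) implies $\sum_kL_k^2q(\lambda_k)^2\lambda_k\le2h\Delta^2e^{-\eta}q(0)$. With $y=(2m+1)\eta$, we obtain from (2.3) and (A.4)
$$\frac{E_i(w^u)}{E_0(w^u)}\ge\frac{e^\eta q(0)\sinh\eta}{\Delta^2}=e^\eta\,\frac{\sinh y-(2m+1)\sinh\eta}{4\sinh^2N\eta}.$$
Since $\eta\le y/3$ and $y\ge2$, the numerator of the last fraction is at least
$$\sinh y-3\sinh(y/3)=\tfrac12e^y(1-e^{-2y/3})^3\ge e^y/6 .$$
Its denominator is at most $e^{2N\eta}$. Therefore $E_i(w^u)/E_0(w^u)\ge e^{-2i\eta}/6$. Finally, $W_i\le1/T_i(z)\le2e^{-i\eta}$. □

We next estimate the quantities in Theorem 3.2.

LEMMA 3.5. *For $1\le m\le M/2$,*
$$\alpha_{n-m}\ge\frac{\Delta^2}{Cm^3},\qquad \alpha_{n-m}=\frac{8\Delta^2}{\pi^2m^3}\big(1+O(\varepsilon_m)\big). \tag{3.15}$$
*For $1\le m\le n$,*
$$E_{n-m}(w^*)\ge\frac{\pi m^2}{4h\Delta^2},\qquad E_0(w^*)\le\frac2{\pi h}(\log M+3). \tag{3.16}$$

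*Proof.* By (3.1), the ratios $\nu_i=P_{i+1}(z)/P_i(z)$ satisfy
$$\nu_0=z,\qquad \nu_i=z+\frac{t_i}{t_{i+1}}\Big(z-\frac1{\nu_{i-1}}\Big).$$
Induction gives $1\le\nu_i\le2z-e^{-\eta}=e^\eta$. Since $P_n(z)=h\Delta$,
$$e^{-m\eta}h\Delta\le P_{n-m}(z)\le h\Delta,\qquad0\le m\le n. \tag{3.17}$$

For $m\le M/2$ we have $2m+1\le N$ and
$$t_{n-m+1}^2-t_{n-m}^2=\frac1{s_m^2}-\frac1{s_{m+1}^2}=\frac{s_1s_{2m+1}}{s_m^2s_{m+1}^2}.$$
For $1\le j\le N$, the ratio $s_j/(j\pi h/2)$ lies in $[2/\pi,1]$ and equals $1+O(jh)$. Together with (3.8) and (3.17), this shows that
$$\alpha_{n-m}=\frac{4\Delta^2}{\pi^2}\,\frac{2m+1}{m^2(m+1)^2}\,\phi_m,\qquad\phi_m\ge\frac1C,\quad\phi_m=1+O(m/M).$$
This proves (3.15).

By (3.6), (3.17) and $1/t_{N-l}=t_l\ge l\pi h/2$,
$$E_{n-m}(w^*)\ge\frac1{(h\Delta)^2}\sum_{l=1}^mt_l\ge\frac{\pi m^2}{4h\Delta^2}.$$

To bound $E_0(w^*)=\sum_kw_k^*$, we use $w_k^*\le\cot(\theta_k/2)\le2/(k\pi h)$. This suffices if $M=n$. If $M<n$, then $M\ge1/\eta$, and the identity
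$$(z-\omega_k)^2-\sinh^2\eta\,\sin^2\theta_k=(z\omega_k-1)^2$$
shows that also $w_k^*\le1/\sinh\eta\le M$. The indices $k\le N/M$ then contribute at most $1/h$, and the others at most $2(1+\log M)/(\pi h)$. □

**3.4. Comparison of the worst-case bound and attainable curves.** Partition $\{1,\dots,n\}$ into *blocks*, namely the nonempty sets
$$I_j=\{m:\ 2^j\le m<2^{j+1},\ m<M\},\qquad j\ge0,$$
and the final block $\{M,\dots,n\}$. There are at most $\log_2M+2$ blocks. For a nonnegative vector $d=(d_1,\dots,d_n)$ define
$$[d]\equiv\sum_{\text{blocks }I}\ \max_{m\in I}d_m .$$
Up to absolute constants, $[d]$ is the least squared initial norm that allows $\|r_{n-m}\|^2\ge d_mW_{n-m}^2$ for all $m$.

THEOREM 3.6. *There is an absolute constant $C$ such that the following holds for every matrix (1.3) with $\delta\ge0$.*

(a) *For all nonnegative $w$, the numbers $d_m=E_{n-m}(w)/W_{n-m}^2$ satisfy $[d]\le C\,E_0(w)$.*

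(b) *For all nonnegative $d$ there are weights $w$ with $E_0(w)\le C\,[d]$ and $E_{n-m}(w)\ge d_mW_{n-m}^2$ for $m=1,\dots,n$.*

*Proof.* (a) Suppose that $2^{j+3}\le M$. Then $I_{j+1}$ has $2^{j+1}$ elements, all smaller than $M/2$. Since $E_{n-m}(w)$ is nondecreasing in $m$, (3.11) and (3.15) give
$$\max_{m\in I_j}d_m\le\frac{4\Delta^2}{4^j}E_{n-2^{j+1}}(w)\le C\sum_{m\in I_{j+1}}\alpha_{n-m}E_{n-m}(w).$$
By (3.5), the sum of these maxima is at most $CE_0(w)$. At most four blocks remain, and on them $d_m\le E_0(w)$ by (1.1).

(b) For the block $I=I_j$, choose by (1.1) weights $w^I$ with $E_0(w^I)=1$ and $E_{n-2^j}(w^I)=W_{n-2^j}^2$. For $m\in I$, monotonicity and (3.11) give
$$E_{n-m}(w^I)\ge W_{n-2^j}^2\ge(8e)^{-2}W_{n-m}^2 .$$
For the final block take $w^I=w^u/E_0(w^u)$. By Lemma 3.4 it also satisfies $E_{n-m}(w^I)\ge(8e)^{-2}W_{n-m}^2$ for $m\in I$. By (2.1), the weights
$$w=(8e)^2\sum_I\Big(\max_{m\in I}d_m\Big)w^I$$
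have the required properties. □

We can now determine the distance (1.2).

THEOREM 3.7. *Uniformly for all matrices (1.3) with $n\ge2$ and $\delta\ge0$,*
$$\Gamma_1(A)^2=\frac{4\mathcal H^2}{\pi^2}\log\kappa(A)+O(1).$$
*Moreover, there is an absolute constant $C$ such that for these matrices and all $J\ge1$,*
$$\max\left\{1,\ \frac1J\Big(\frac{4\mathcal H^2}{\pi^2}\log\kappa(A)-C\Big)\right\}\le\Gamma_J(A)^2\le C\Big(1+\frac{\log\kappa(A)}J\Big). \tag{3.18}$$

*Proof.* We start with the lower bounds. Clearly $\Gamma_J\ge1$. Let $w^{(1)},\dots,w^{(J)}$ satisfy $E_0(w^{(l)})=1$, and suppose that the corresponding maximum in (1.2) is $\gamma<\infty$. Then $W_i^2\le\gamma^2\sum_lE_i(w^{(l)})$ for all $i<n$. Multiply by $\alpha_i$, sum over $i$, and use (3.5), followed by (3.12) and (3.15). This gives
$$J\gamma^2\ge\sum_{i=0}^{n-1}\alpha_iW_i^2\ge\frac{8\mathcal H^2}{\pi^2}\sum_{1\le m\le M/2}\frac{1-C\varepsilon_m}m\ge\frac{8\mathcal H^2}{\pi^2}\log M-C,$$
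because $\sum_{m\le M}\varepsilon_m/m\le\pi^2/6+1$. By (3.9), both lower bounds follow.

For the upper bound in (3.18), distribute the blocks as evenly as possible among $J$ groups. For each nonempty group apply Theorem 3.6(b), with $d_m=1$ on its blocks and $d_m=0$ elsewhere. Each of the resulting weight vectors has $E_0\le C(1+(\log_2M+2)/J)$. In every step $i$, at least one of them has $E_i\ge W_i^2$. With (3.9) this proves (3.18).

It remains to construct one vector that attains the leading constant. Let $w'=(4h\mathcal H^2/\pi)\,w^*$. By (3.16) and (3.12),
$$E_0(w')\le\frac{8\mathcal H^2}{\pi^2}(\log M+3),$$
$$E_{n-m}(w')\ge\Big(\frac{\mathcal Hm}\Delta\Big)^2\ge(1-C_0\varepsilon_m)W_{n-m}^2\qquad(1\le m<M),$$
with an absolute constant $C_0$. To make up the deficit, put $d_m=C_0\varepsilon_m$ for $m<M$ and $d_m=1$ for $m\ge M$. Then
$$[d]\le1+C_0\sum_{j\geq 0,\ 2^j<M}\Big(2^{-j}+\frac{2^{j+1}}M\Big)\le1+6C_0 .$$
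Let $w''$ be the weights that Theorem 3.6(b) provides for this $d$, so that $E_0(w'')\le C$. By (2.1), $w=w'+w''$ satisfies $E_i(w)\ge W_i^2$ for all $i<n$. Therefore
$$\Gamma_1(A)^2\le E_0(w)\le\frac{8\mathcal H^2}{\pi^2}\log M+C,$$
and (3.9) completes the proof. □

## 4. Poisson equation

For $\delta=0$ we have $P_i(z)=1$, $\Delta=n+1$ and $M=n$. Theorem 3.2 then takes an elementary form.

COROLLARY 4.1. *If MR is applied with $A=\operatorname{tridiag}(-1,2,-1)$, then for every $r_0$,*
$$\sum_{i=1}^n\frac{\|r_{i-1}\|^2-\|r_i\|^2}{\cos^2(i\pi h/2)}\le2\,\|r_0\|^2. \tag{4.1}$$
*Equality holds if and only if $\varrho_k^2=\gamma\cot(k\pi h/2)$ for all $k$ and some $\gamma\ge0$. In this case*
$$\|r_i\|^2=\varrho_{i+1}^2+\dots+\varrho_n^2,\qquad 0\le i<n. \tag{4.2}$$
*The same holds for CG, with $\|e_i\|_A^2$ and $\lambda_k\xi_k^2$ in place of $\|r_i\|^2$ and $\varrho_k^2$.*

*Proof.* Since $t_0=0$ and $E_n=0$, summation by parts turns (3.5) into $\sum_{i=1}^nt_i^2(E_{i-1}-E_i)\le E_0$. Adding $\sum_{i=1}^n(E_{i-1}-E_i)=E_0$ gives (4.1). The remaining claims follow from $w_k^*=1/t_k$ and (3.6). □

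By (4.2), the extremal residual norm after $i$ steps is exactly the norm that would remain if the first $i$ eigencomponents of $r_0$ were deleted.

We finally return to the lower bound [10, (4.6)]. With $m=n-i$, it is the maximum of
$$\varphi_C(i)=\left[\frac{m(m+1)(m+2)}{n(n+1)(n+2)}\right]^{1/2},\qquad \varphi_W(i)=\left[\frac m{n(n-m+1)}\right]^{1/2},$$
and a third curve that does not exceed $\varphi_W$. For $m=\lfloor\sqrt n\rfloor$, both displayed quantities equal $(1+o(1))\,n^{-3/4}$. By (3.12), however, $W_{n-m}=(\mathcal H+o(1))\,n^{-1/2}$. In this step the bound is therefore too small by the factor $(\mathcal H+o(1))\,n^{1/4}$. This slow growth is consistent with the good agreement observed in [10] for $n=120$.

Theorem 3.7 shows how much of this loss can be avoided. A single well-chosen vector reduces the largest loss over all steps to
$$\Gamma_1(A)=\Big(\frac{8\mathcal H^2}{\pi^2}\log n+O(1)\Big)^{1/2},$$
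and no vector does better. Any choice of three curves, or of any other fixed number, still loses a factor of order at least $\sqrt{\log n}$.

## 5. Conclusions

For the positive definite matrices (1.3), the convergence quantities of all MR or CG steps obey one sharp joint inequality with explicit extremal data. For $\delta\ge0$, this inequality determines the leading term of the distance between the worst-case bound and the nearest attainable curve. That distance is asymptotic to $(2\mathcal H/\pi)\sqrt{\log\kappa(A)}$ as $\kappa(A)\to\infty$. It is unbounded, so the next-to-last worst-case vectors of [10] have no counterpart for the whole iteration, even up to a constant factor. It also grows very slowly, so the vector constructed in the proof of Theorem 3.7 gives a test problem that is nearly worst possible in every step. We have not computed the absolute constants in the remainder terms.

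## Appendix

The following identities are used above:
$$t_j+t_{j+1}=\frac{s_{2j+1}}{c_jc_{j+1}},\qquad t_{j+1}-t_j=\frac{s_1}{c_jc_{j+1}}\qquad(0\le j<n), \tag{A.1}$$
$$\sum_{j=0}^{k-1}s_{2j+1}=\frac{s_k^2}{s_1}\quad(1\le k\le N),\qquad\sum_{k=1}^n\sin\theta_k=\frac1{t_1}, \tag{A.2}$$
$$\int_0^\pi\frac{d\theta}{\cosh\eta-\cos\theta}=\frac\pi{\sinh\eta}\qquad(\eta>0), \tag{A.3}$$
$$4\sinh\eta\sum_{j=1}^m\sinh^2j\eta=\sinh((2m+1)\eta)-(2m+1)\sinh\eta. \tag{A.4}$$
Here (A.1) is the addition theorem and (A.3) is a standard integral. The sums in (A.2) telescope, because $s_1s_{2j+1}=s_{j+1}^2-s_j^2$ and $2s_1s_{2k}=c_{2k-1}-c_{2k+1}$. Identity (A.4) follows by summing geometric series.

Let $K_m$ be the maximum of $|g(1)|/\|g\|_1$ over the nonzero real polynomials of degree at most $m$. Then
$$\frac{\mathcal H\,m}\pi\le K_m\le\frac{\mathcal H\,(m+1)}\pi,\qquad m\ge0. \tag{A.5}$$
This comparison of Nikolskii constants is known from work of Gorbachev and uses Levitan's periodization; see the survey [4]. We recall the argument.

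By scaling, $\mathcal H\tau/\pi$ is the best constant in the bound of $|f(0)|$ by $\|f\|_{L^1(\mathbb R)}$ for functions of exponential type at most $\tau$. The function $\chi(\theta)=(2\sin(\theta/2)/\theta)^2$ has type $1$ and satisfies $0\le\chi\le1$ and $\sum_{j\in\mathbb Z}\chi(\theta+2\pi j)=1$ on the real line. If $\deg g\le m$, then $f(\theta)=g(\cos\theta)\chi(\theta)$ has type at most $m+1$, with $f(0)=g(1)$ and $\|f\|_{L^1(\mathbb R)}=\|g\|_1$. This gives the upper bound.

The lower bound is trivial for $m=0$. For $m\ge1$, let $f$ be integrable of type at most $m$ with $f(0)=1$. Such an $f$ is bounded on $\mathbb R$, so
$$F(\theta)=\sum_{j\in\mathbb Z}(f\chi)(\theta+2\pi j)$$
is continuous, with $F(0)=1$ and $\int_{-\pi}^\pi|F|\le\|f\|_{L^1(\mathbb R)}$. The Fourier transform of $f\chi$ is continuous and vanishes outside $(-m-1,m+1)$. Hence $F$ is a trigonometric polynomial of degree at most $m$. The even part of $\operatorname{Re}F$ has the form $g(\cos\theta)$ with $\deg g\le m$, $g(1)=1$ and $\|g\|_1\le\|f\|_{L^1(\mathbb R)}$. This gives the lower bound.

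## References

[1] B. Beckermann and A. B. J. Kuijlaars, *Superlinear CG convergence for special right-hand sides*, Electron. Trans. Numer. Anal., 14 (2002), pp. 1–19.

[2] A. Bondarenko, J. Ortega-Cerdà, D. Radchenko, and K. Seip, *The Hörmander–Bernhardsson extremal function*, arXiv:2504.05205.

[3] F. Chen and K. M. Soodhalter, *Constraints on admissible behavior of GMRES applied to tridiagonal Toeplitz systems*, arXiv:2609.24751.

[4] D. V. Gorbachev, *Sharp Bernstein–Nikolskii inequalities for polynomials and entire functions of exponential type*, arXiv:2609.32072.

[5] A. Greenbaum, *Comparison of splittings used with the conjugate gradient algorithm*, Numer. Math., 33 (1979), pp. 181–193.

[6] L. Hörmander and B. Bernhardsson, *An extension of Bohr's inequality*, in Boundary Value Problems for Partial Differential Equations and Applications, Masson, Paris, 1993.

[7] R.-C. Li, *Convergence of CG and GMRES on a tridiagonal Toeplitz linear system*, BIT, 47 (2007), pp. 577–599.

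[8] R.-C. Li, *On Meinardus' examples for the conjugate gradient method*, Math. Comp., 77 (2008), pp. 335–352.

[9] J. Liesen and P. Tichý, *The worst-case GMRES for normal matrices*, BIT, 44 (2004), pp. 79–98.

[10] J. Liesen and P. Tichý, *On the worst-case convergence of MR and CG for symmetric positive definite tridiagonal Toeplitz matrices*, Electron. Trans. Numer. Anal., 20 (2005), pp. 180–197.

[11] A. E. Naiman, I. M. Babuška, and H. C. Elman, *A note on conjugate gradient convergence*, Numer. Math., 76 (1997), pp. 209–230.

[12] V. Spiridonov and A. Zhedanov, *Zeros and orthogonality of the Askey–Wilson polynomials for q a root of unity*, Duke Math. J., 89 (1997), pp. 283–305; arXiv:q-alg/9605034.

[13] M. W. Wilson, *On a new discrete analogue of the Legendre polynomials*, SIAM J. Math. Anal., 3 (1972), pp. 157–169.
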